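\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\mathrm T}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bv}{\mathbf v}
\newcommand{\br}{\mathbf r}
\newcommand{\bs}{\mathbf s}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Err}{Err}

\begin{document}

\title{Polyak Stepsizes with Exact Levels Are Order-Optimal for Projected Distributed Gradient Descent on Every Symmetric Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ouyang et al.\ recently proposed a distributed Polyak stepsize whose level-values are meant to learn the local function values at the global optimum. They stated a rate of $\mathcal O(1/\sqrt{nT})$ for $n$ agents and $T$ iterations. We determine what stepsizes can achieve in their iteration, projected distributed gradient descent, for Lipschitz convex costs on a compact convex set and a fixed symmetric weight matrix $W$. For every $W$ and $T$, we construct one linear program on the simplex on which no nonnegative stepsizes bring the error of the network average below a constant times an explicit profile $\Psi_W(T)\ge1/\sqrt{3T}$. The stepsizes may differ across agents and may be chosen with full knowledge of the problem. The Polyak stepsize with exact levels attains this bound up to an absolute constant, without tuning. For vertex-transitive positive semidefinite weights with spectral gap $\delta$, we also find the leading constant: the optimal normalized error is $(1+o(1))/\sqrt{2e\delta T}$ as $\delta\to0$ and $\delta T\to\infty$. On a lazy ring this is asymptotically $n/(\pi\sqrt{2eT})$. A two-agent example shows that the level-adjusted algorithm itself can converge to a non-optimal point.
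\end{abstract}

\section{Introduction}
In distributed optimization, $n$ agents minimize the average of their private costs by exchanging information with their neighbors. The basic method is projected distributed gradient descent (DGD) \cite{NOP}. Each agent averages its neighbors' states, takes a local gradient step, and projects onto the feasible set. Once the weights are fixed, the stepsizes are the only remaining design choice.

Large stepsizes create disagreement among the agents, and small ones make little progress. Balancing these effects in the standard analyses of distributed subgradient methods gives $\mathcal O(1/(\delta\epsilon^2))$ iterations for accuracy $\epsilon$, up to logarithms, for lazy weights with spectral gap $\delta$ \cite{DAW,NOR}. Last-iterate guarantees have recently been studied in \cite{WYDW}. One may hope that stepsizes which adapt to the agent and to the problem do much better.

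The Polyak stepsize \cite{Polyak} is a natural candidate. For a finite sum, its idealized form uses the value $f_i(x^\star)$ of each summand at a global minimizer \cite{GGS,Gower}. We call these values the \emph{exact levels}. Ouyang, Xiong, Xu, You and Shi \cite{Ouyang} bring this idea to DGD. Their algorithm, DPS-LA, estimates the levels with the linear feasibility test of \cite{Liu}. They state that it converges to an optimum at the rate $\mathcal O(1/\sqrt{nT})$, a linear speedup in $n$. As noted in \cite{CKS}, this guarantee shows no gain in rate from adaptivity. Two questions follow. What would the method achieve if the levels were learned perfectly? Could any other stepsize rule achieve more?

Existing lower bounds do not answer these questions. Oracle complexity cannot give the product $1/(\delta\epsilon^2)$, because a primal-dual method needs only $\mathcal O(1/(\sqrt\delta\,\epsilon)+1/\epsilon^2)$ steps \cite{Scaman}. For distributed dual averaging, Duchi et al.\ \cite{DAW} prove an $\Omega(1/\delta)$ bound at constant accuracy, separately from the classical $\Omega(1/\epsilon^2)$ bound. Closest to our work, Olshevsky \cite{Olshevsky} shows that the projected subgradient method with the particular stepsize $1/\sqrt k$ has a persistently network-dependent error on a particular family of graphs. Polynomially decaying stepsizes are treated in \cite{JXM}, and worst cases for constant stepsizes are computed numerically in \cite{CH}. Recent lower bounds for centralized gradient descent \cite{MaChen,YeLiu} cover all predetermined schedules, but their hard instance depends on the schedule. Finally, the spectral gap is known to be too coarse in stochastic decentralized learning \cite{VHJ}.

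We answer both questions for Lipschitz convex costs on compact convex sets, fixed symmetric weights $W$, and nonnegative stepsizes. As in \cite{Ouyang}, the error is measured at the network average. Our contributions are the following.

(1) For every $W$ and $T$, we construct a single linear program on the simplex on which \emph{all} nonnegative stepsizes leave an error of order at least $\Psi_W(T)$, a network profile defined in \eqref{psi} (Theorem~\ref{lower}). The profile is at least $1/\sqrt{3T}$, so no network has a worst-case linear speedup. On a path it has order $\min\{1,n/\sqrt T\}$.

(2) The Polyak stepsize with exact levels attains this bound up to an absolute constant. It does so for all networks and horizons at once, with no other information. A tuned constant stepsize attains it as well (Theorem~\ref{upper}). In the worst case, exact levels therefore remove the need for tuning but do not improve the order of the error.

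(3) For vertex-transitive positive semidefinite weights, the optimal normalized error is $(1+o(1))/\sqrt{2e\delta T}$ as $\delta\to0$ and $\delta T\to\infty$. A damped Polyak stepsize attains this constant (Theorem~\ref{sharp}).

(4) DPS-LA can leave the optimum and converge to another point (Proposition~\ref{counter}). Hence Theorems 1 and 2 of \cite{Ouyang} do not hold as stated.

Section~\ref{sec2} sets up the problem, and Section~\ref{sec3} describes the stepsize rules and the counterexample. Section~\ref{sec4} proves the bounds, which Section~\ref{sec5} evaluates on several networks. Section~\ref{sec6} concludes.

\textit{Notation.} A bold letter denotes a stack $\bx=(x_1,\dots,x_n)$ of vectors or scalars, with average $\bar x$. Matrices act on the agent index, so $(W\bx)_i=\sum_jw_{ij}x_j$. Single vectors carry the Euclidean norm. For stacks we use the normalized quantities
\[
\langle\bx,\by\rangle=\frac1n\sum_ix_i^\tr y_i,\qquad \|\bx\|^2=\langle\bx,\bx\rangle,\qquad \dev(\bx)=\frac1n\sum_i\|x_i-\bar x\|.
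\]
The Euclidean projection onto $\X$ is $P_\X$, the first coordinate vector is $e_1$, and $[t]_+=\max\{t,0\}$.

\section{Preliminaries and Problem Formulation}\label{sec2}
We first define the network profile, and then the error that it characterizes.

\subsection{Graph Theory}
The agents are the vertices of an undirected graph. For $i\ne j$, the weight $w_{ij}$ is positive exactly when $i$ and $j$ are adjacent.

\begin{assum}\label{a1}
The graph is fixed and connected, $n\ge2$, and $W$ is symmetric and stochastic.
\end{assum}

This covers the Metropolis weights used in \cite{Ouyang}. Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-1$ be the eigenvalues of $W$. Put $\delta=1-\lambda_2$, $L=I-W$, and
\[
Q(\bx)=\langle\bx,L\bx\rangle=\frac1n\sum_{i<j}w_{ij}\|x_i-x_j\|^2 .
\]
We call $W$ \emph{vertex-transitive} if any agent can be mapped to any other by a permutation that preserves all weights. For an integer $T\ge1$, the \emph{profile} of $W$ is
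\begin{equation}\label{psi}
\Psi=\Psi_W(T)=\max\bigl\{\dev(\by):\ \by\in[-1,1]^n,\ Q(\by)\le1/T\bigr\}.
\end{equation}
It is the largest global disagreement compatible with a squared disagreement of $1/T$ across the edges. It expresses an $\ell_1$ version of the weak Poincar\'e inequalities of \cite{RW}.

\subsection{Problem Formulation}
The agents solve
\[
\min_{x\in\X}\ f(x)=\frac1n\sum_{i=1}^nf_i(x).
\]
\begin{assum}\label{a2}
The set $\X\subset\R^m$ is nonempty, compact and convex, with diameter at most $D>0$.
\end{assum}
\begin{assum}\label{a3}
Each $f_i:\R^m\to\R$ is convex, and its subgradients at points of $\X$ have norm at most $G>0$.
\end{assum}

Fix a minimizer $x^\star$, and write $f^\star=f(x^\star)$, $f_i^\star=f_i(x^\star)$ and $\bx^\star=(x^\star,\dots,x^\star)$. Where $f_i$ is not differentiable, $\nabla f_i$ denotes an arbitrary fixed choice of subgradient. Starting from $\bx_0\in\X^n$, projected DGD is
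\begin{equation}\label{dgd}
\bz_k=W\bx_k,\qquad g_{i,k}=\nabla f_i(z_{i,k}),\qquad x_{i,k+1}=P_\X(z_{i,k}-\alpha_{i,k}g_{i,k}).
\end{equation}
An \emph{instance} consists of $m$, $\X$, the $f_i$ and $\nabla f_i$, and $\bx_0$, subject to Assumptions~\ref{a2} and~\ref{a3}. We study
\begin{equation}\label{err}
\Err_W(T)=\sup_{\text{instances}}\ \inf_{\alpha_{i,k}\ge0}\ \min_{0\le k\le T}\ \frac{f(\bar x_k)-f^\star}{GD}.
\end{equation}
The stepsizes in \eqref{err} are chosen after the instance. A lower bound on $\Err_W(T)$ therefore applies to every rule that outputs nonnegative stepsizes, whatever line searches, feasibility tests, randomization or extra messages it uses.

\section{Stepsize Rules}\label{sec3}
We recall DPS-LA, show by an example that it can fail, and then state the rule that it is designed to imitate.

\subsection{Polyak Stepsize with Level-value Adjustment}
Fix $0<\gamma<\bar\gamma<2$ and $\alpha_0>0$. Let $c_k=\sqrt{k+1}$ for $k\ge0$, with $c_{-1}=c_0$ and $\alpha_{i,-1}=\alpha_0$. In DPS-LA \cite{Ouyang}, agent $i$ keeps a level $\bar f_i^k$, with $\bar f_i^0<f_i^\star$, and runs \eqref{dgd} with
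\[
\beta_{i,k}=\gamma\frac{f_i(z_{i,k})-\bar f_i^k}{\|g_{i,k}\|^2},\qquad
c_k\alpha_{i,k}=\min\Bigl\{\max\Bigl\{\beta_{i,k},\frac{\alpha_0}2\Bigr\},\,c_{k-1}\alpha_{i,k-1}\Bigr\}.
\]
For the iterations $l$ since its last level update, it collects the inequalities
\begin{equation}\label{test}
g_{i,l}^\tr(x-z_{i,l})\le-\frac\gamma{\bar\gamma}\bigl(f_i(z_{i,l})-\bar f_i^k\bigr).
\end{equation}
When they have no common solution $x$, they are discarded and the level becomes $\frac\gamma{\bar\gamma}\bar f_i^k+(1-\frac\gamma{\bar\gamma})\min_lf_i(z_{i,l})$.

\begin{prop}\label{counter}
For any $\gamma,\bar\gamma,\alpha_0$ as above, put $a=\gamma/(2\alpha_0)$. Let $n=2$, $w_{ij}=1/2$, $\X=[-1,1]$, and
\[
f_1(x)=ax,\qquad f_2(x)=\frac a2(x-1)^2,\qquad x_{i,0}=0,\qquad \bar f_i^0=-\frac a4 .
\]
Then $x^\star=0$, but DPS-LA gives $\bar x_k\to1/2$ and $f(\bar x_k)-f^\star\to a/16$. Moreover, $\bar f_2^k<0<a/2=f_2^\star$ for all $k$.
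\end{prop}
\begin{IEEEproof}
Here $f(x)=a(x^2+1)/4$, so $x^\star=0$ and the initial levels are admissible. Since $\beta_{1,0}=\alpha_0/2$, we have $c_k\alpha_{1,k}=\alpha_0/2$ for all $k$.

If the system of agent 2 is infeasible, then $x=1$ violates \eqref{test} for some $l$. By convexity,
\[
0=f_2(1)\ge f_2(z_{2,l})+g_{2,l}(1-z_{2,l})>\frac\gamma{\bar\gamma}\bar f_2^k+\Bigl(1-\frac\gamma{\bar\gamma}\Bigr)f_2(z_{2,l}).
\]
Hence the level of agent 2 stays negative. It follows that $\beta_{2,k}>\gamma/(2a)=\alpha_0$, and so $c_k\alpha_{2,k}=\alpha_0$.

We have $z_{1,k}=z_{2,k}=\bar x_k$. If $\bar x_k\in[0,1/2)$, the two points $\bar x_k-\gamma/(4c_k)$ and $\bar x_k+\gamma(1-\bar x_k)/(2c_k)$ lie in $\X$, so they are the next iterates. Thus
\[
\bar x_{k+1}=\bar x_k+\frac\gamma{4c_k}\Bigl(\frac12-\bar x_k\Bigr)\in[0,1/2).
\]
Since $\sum_k1/c_k=\infty$, the sequence tends to $1/2$.
\end{IEEEproof}

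\begin{remark}
The test \eqref{test} certifies a lower bound on the local minimum of $f_i$, which can be far below $f_i^\star$. The agents also keep unequal stepsizes, and in the example they minimize $f_1/2+f_2$. A similar bias of stochastic Polyak stepsizes is described in \cite{Orvieto}. The proof of \cite[Lemma 4]{Ouyang} overlooks it by replacing $\alpha_{i,k}$ with a common lower bound in front of $f_i(z_{i,k})-f_i^\star$, a quantity that can be negative.
\end{remark}

\subsection{Polyak Stepsize with Exact Levels}
If the levels were known, the agents could use
\begin{equation}\label{polyak}
\alpha_{i,k}=\frac{[f_i(z_{i,k})-f_i^\star]_+}{\|g_{i,k}\|^2}.
\end{equation}
When $g_{i,k}=0$, the numerator vanishes and we set $\alpha_{i,k}=0$. This is the target rule of \cite{Ouyang} with $\gamma=1$ and with the positive part used in \cite{GGS,Gower}. For the sharp constant we use the damped rule
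\begin{equation}\label{damped}
\alpha_{i,k}=\gamma\,\frac{[f_i(z_{i,k})-f_i^\star]_+}{G^2},\qquad 0<\gamma\le1 .
\end{equation}

\section{Lower Bounds and Convergence Analysis}\label{sec4}
We first prove the lower bound, then the matching upper bounds, and finally the sharp constant. Assumptions~\ref{a1}--\ref{a3} hold throughout, and all stepsizes are nonnegative.

\begin{lemma}\label{profile}
(a) $1/\sqrt{3T}\le\Psi\le\min\{1,1/\sqrt{\delta T}\}$.

(b) Every $\by\in\X^n$ satisfies $\dev(\by)\le3\Psi\bigl(D+TQ(\by)/(2D)\bigr)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app1}.
\end{IEEEproof}

Along a run of \eqref{dgd}, define
\[
\bv_k=\frac{\bx_k+\bx_{k+1}}2,\qquad
\Delta_k=\|\bx_{k+1}-\bz_k\|^2+\|\bx_k-\bx^\star\|^2-\|\bz_k-\bx^\star\|^2 .
\]

\begin{lemma}\label{anchor}
(a) $2Q(\bv_k)\le\Delta_k$.

(b) Suppose that each $f_i$ is affine and that $p_i$ minimizes $f_i$ over $\X$. Let $\bq=(\bp+W\bp)/2$. Then
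\[
\|\bx_{k+1}-\bq\|^2\le\|\bx_k-\bq\|^2+\tfrac12Q(\bp).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app2}.
\end{IEEEproof}

No stepsize appears in part (b). With an affine cost, a projected step of any length cannot move an agent away from any of its own minimizers. Only communication can, and it does so slowly when neighbors have nearby minimizers. This is related to the classical slowness of projection methods in a narrow wedge \cite{BB}. The next lemma builds, on an arbitrary network, local minimizers that are close across edges but have a large global cost.

\begin{lemma}\label{instance}
For every $W$ and $T$ there is $m\le3072/\Psi^2$ with the following property. On the simplex $\X=\{x\in\R^m:x\ge0,\ \mathbf 1^\tr x=1\}$, there are affine functions $f_i$ with $\|\nabla f_i\|\le1$ and points $p_i\in\X$ such that:
\begin{enumerate}
\item[(i)] $f_i\ge0$ on $\X$, and $f_i(e_1)=f_i(p_i)=0$;
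\item[(ii)] $f(x)=c\,(1-e_1^\tr x)$ with $c\ge\Psi/56$;
\item[(iii)] $e_1^\tr p_i=0$, $\|p_i\|\le1/3$, and $Q(\bp)\le5/(36T)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app3}.
\end{IEEEproof}

\begin{theo}[Lower bound for all nonnegative stepsizes]\label{lower}
Let $W$ satisfy Assumption~\ref{a1} and let $T\ge1$. Take the problem of Lemma~\ref{instance}, which has $G=1$, $D=\sqrt2$ and $m=\mathcal O(T)$, and start all agents at the barycenter of the simplex. Then, for all $\alpha_{i,k}\ge0$, the iterates of \eqref{dgd} satisfy
\[
\min_{0\le k\le T}f(\bar x_k)-f^\star\ge\frac{\Psi_W(T)}{100}.
\]
\end{theo}
\begin{IEEEproof}
By (ii), $x^\star=e_1$ and $f^\star=0$. By (i), Lemma~\ref{anchor}(b) applies to $\bp$. Each $q_i$ is a convex combination of the $p_j$, so $q_i\in\X$, $e_1^\tr q_i=0$ and $\|q_i\|\le1/3$. Hence
\[
\|x_{i,0}-q_i\|^2=\|q_i\|^2-1/m\le1/9 .
\]
For $k\le T$, Lemma~\ref{anchor}(b) and (iii) give
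\[
(e_1^\tr\bar x_k)^2\le\|\bar x_k-\bar q\|^2\le\|\bx_k-\bq\|^2\le\frac19+\frac5{72}<0.43^2 .
\]
By (ii), $f(\bar x_k)\ge0.57\,\Psi/56\ge\Psi/100$.
\end{IEEEproof}

\begin{remark}
In this problem $x^\star$ minimizes every $f_i$ over $\X$, and all exact levels are zero. The difficulty is therefore unrelated to estimating the levels. Since $f$ is affine, averaging the $\bar x_k$ over time does not help. If $W\succeq0$, extra local steps do not help either. Indeed, \eqref{firm} shows that any number of local projected steps gives $\|\bx_{k+1}-\bp\|\le\|\bz_k-\bp\|$. By \eqref{mix} and $I-W^2\succeq L$,
\[
\|\bz_k-\bp\|^2\le\|\bx_k-\bp\|^2-Q(\bx_k)+2\langle\bx_k,L\bp\rangle\le\|\bx_k-\bp\|^2+Q(\bp).
\]
Thus $\|\bx_k-\bp\|^2\le\frac19+\frac5{36}=\frac14$ for $T$ communication rounds, and the error stays at least $\Psi/112$.
\end{remark}

For the upper bounds, put
\[
\varepsilon_k=\frac1n\sum_i\bigl(f_i(z_{i,k})-f_i^\star\bigr),\qquad s_k=\Bigl(\frac1n\sum_i\alpha_{i,k}^2\|g_{i,k}\|^2\Bigr)^{1/2}.
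\]
Nonexpansiveness of $P_\X$ gives $\|\bx_{k+1}-\bz_k\|\le s_k$.

\begin{lemma}\label{gap}
For every $k\ge0$,
\[
f(\bar x_k)-f^\star\le\frac{\varepsilon_k+\varepsilon_{k+1}}2+\frac{Gs_k}2+3G\Psi\Bigl(D+\frac{T\Delta_k}{4D}\Bigr).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app4}.
\end{IEEEproof}

\begin{theo}[Matching upper bounds]\label{upper}
Under Assumptions~\ref{a1}--\ref{a3}, the Polyak stepsize \eqref{polyak} satisfies, for every $T\ge1$,
\begin{equation}\label{rate}
\frac1T\sum_{k=0}^{T-1}\bigl(f(\bar x_k)-f^\star\bigr)\le7\,GD\,\Psi_W(T).
\end{equation}
For a given $T$, the constant stepsize $\alpha=2D/(3GT\Psi_W(T))$ satisfies \eqref{rate} with $9$ in place of $7$. Moreover,
\begin{equation}\label{main}
\frac{\Psi_W(T)}{150}\le\Err_W(T)\le7\,\Psi_W(T).
\end{equation}
\end{theo}
\begin{IEEEproof}
Let $V_k=\|\bx_k-\bx^\star\|^2$, so that $\|\bz_k-\bx^\star\|^2\le V_k\le D^2$. By nonexpansiveness and convexity,
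\begin{equation}\label{basic}
V_{k+1}\le\|\bz_k-\bx^\star\|^2-\frac2n\sum_i\alpha_{i,k}\bigl(f_i(z_{i,k})-f_i^\star\bigr)+s_k^2 .
\end{equation}

\textit{Case 1: the Polyak stepsize.} The middle term of \eqref{basic} equals $-2s_k^2$. Hence both $s_k^2$ and $\Delta_k$ are at most $V_k-V_{k+1}$, and each has sum at most $D^2$ over $k\ge0$. Also $f_i(z_{i,k})-f_i^\star\le G\alpha_{i,k}\|g_{i,k}\|$, so $\varepsilon_k\le Gs_k$. Average Lemma~\ref{gap} over $k<T$ and apply the Cauchy--Schwarz inequality. By Lemma~\ref{profile}(a), the left side of \eqref{rate} is at most
\[
\frac{3GD}{2\sqrt T}+\frac{15}4GD\Psi\le\Bigl(\frac{3\sqrt3}2+\frac{15}4\Bigr)GD\Psi\le7GD\Psi .
\]

\textit{Case 2: the constant stepsize.} Now $s_k\le\alpha G$, and \eqref{basic} gives
\[
\varepsilon_k+\frac{\Delta_k}{2\alpha}\le\frac{V_k-V_{k+1}}{2\alpha}+\alpha G^2 .
\]
The coefficient of $\Delta_k$ in Lemma~\ref{gap} is exactly $1/(2\alpha)$, and $|\varepsilon_k|\le GD$. The left side of \eqref{rate} is therefore at most
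\[
\frac{D^2}{2\alpha T}+\frac32\alpha G^2+\frac{GD}T+3GD\Psi
=GD\Bigl(\frac{15}4\Psi+\frac1{T\Psi}+\frac1T\Bigr)\le9GD\Psi,
\]
because $1/(T\Psi)\le3\Psi$ and $1/T\le\sqrt3\,\Psi$.

Finally, \eqref{main} follows from \eqref{rate}, Theorem~\ref{lower} and $100\sqrt2<150$.
\end{IEEEproof}

The leading constant needs a finer estimate, in which the iterates are compared with a point that moves from $x^\star$ toward the trajectory. This device is due to Zamani and Glineur \cite{ZG1}. The constant $1/\sqrt{2e}$ also appears in their exact rate for alternating projections \cite{ZG2}.

\begin{lemma}\label{moving}
Suppose that $W\succeq0$ and that the damped rule \eqref{damped} is used. For all integers $N>T\ge1$,
\[
\min_{0\le k<T}\frac{f(\bar x_k)-f^\star}{GD}\le
\frac{\delta^{-1/2}+\gamma^{-1/2}}{\sqrt{2T}\,\bigl(1-\sqrt{1-T/N}\bigr)}
\Bigl(e^{-T/N}+\frac2T+\frac{\gamma T}{N-T}\Bigr)^{1/2}.
\]
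\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app5}.
\end{IEEEproof}

\begin{theo}[Sharp constant]\label{sharp}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold.

(a) If $W$ is vertex-transitive and $\rho=\delta(2T+1)\ge4$, then $\Err_W(T)\ge(1-1/\rho)/\sqrt{e\rho}$.

(b) If $W\succeq0$, the rule \eqref{damped} with $\gamma=\sqrt\delta$ gives $\min_{k\le T}f(\bar x_k)-f^\star\le(1+o(1))GD/\sqrt{2e\delta T}$ as $\delta\to0$ and $T\to\infty$, uniformly in $W$ and in the instance.

Consequently, for vertex-transitive $W\succeq0$,
\[
\Err_W(T)=\frac{1+o(1)}{\sqrt{2e\,\delta T}}\qquad\text{as }\delta\to0\text{ and }\delta T\to\infty .
\]
\end{theo}
\begin{IEEEproof}
(a) Let the columns of $U\in\R^{n\times d}$ be an orthonormal basis of the $\lambda_2$-eigenspace of $W$. The projector $UU^\tr$ commutes with every permutation that preserves $W$, so its diagonal is constant. After a common rescaling, the rows of $U$ are therefore unit vectors $h_i\in\R^d$, with $W\mathbf h=\lambda_2\mathbf h$ and $\bar h=0$.

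Choose $\theta\in(0,\pi/6]$ with $\sin^2\theta=1/\rho$. Write $x=(\xi,\zeta)\in\R\times\R^d$, and define
\[
\mathcal C=\{x:\|\zeta\|\le\xi\tan\theta\},\qquad \X=\{x\in\mathcal C:\|x\|\le1\},
\]
\[
a_i=(\sin\theta,\,-h_i\cos\theta),\qquad p_i=(\cos\theta,\,h_i\sin\theta),\qquad f_i(x)=a_i^\tr x,\qquad x_{i,0}=(1,0).
\]
Two nonzero points of $\mathcal C$ make an angle of at most $\pi/3$, so we may take $G=D=1$. We have $f_i\ge0$ on $\mathcal C$, $p_i\in\mathcal C$ and $a_i^\tr p_i=0$. Also $f(x)=\xi\sin\theta$ and $f^\star=0$.

Let $z\in\X$, $\alpha\ge0$ and $x^+=P_{\mathcal C}(z-\alpha a_i)$. The residual $x^+-z+\alpha a_i$ is orthogonal to $x^+$ and has a nonnegative inner product with every point of $\mathcal C$. The first property gives $\|x^+\|^2\le z^\tr x^+$. Hence $\|x^+\|\le1$, and $x^+=P_\X(z-\alpha a_i)$. The second property gives $p_i^\tr x^+\ge p_i^\tr z$.

Put $\mu_k=\frac1n\sum_ih_i^\tr\zeta_{i,k}$ and $\Lambda_k=\langle\bp,\bx_k\rangle=\bar\xi_k\cos\theta+\mu_k\sin\theta$. Feasibility gives $\mu_k\le\bar\xi_k\tan\theta$, which implies both $\mu_k\le\Lambda_k\sin\theta$ and $\bar\xi_k\ge\Lambda_k\cos\theta$. For any nonnegative stepsizes,
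\[
\Lambda_{k+1}\ge\langle\bp,W\bx_k\rangle=\Lambda_k-\delta\mu_k\sin\theta\ge(1-\delta\sin^2\theta)\Lambda_k=\frac{2T}{2T+1}\Lambda_k .
\]
Since $\Lambda_0=\cos\theta$ and $(1+\frac1{2T})^T\le\sqrt e$, we get $f(\bar x_k)\ge e^{-1/2}\sin\theta\cos^2\theta$ for all $k\le T$. This is the stated bound.

(b) Here $\delta\le1$, so $\gamma\le1$. Apply Lemma~\ref{moving} with $N=T+\lceil\delta^{1/4}T\rceil$. Then $T/N\to1$, $\gamma T/(N-T)\le\delta^{1/4}$, and $\delta^{-1/2}+\gamma^{-1/2}=(1+\delta^{1/4})\delta^{-1/2}$. This proves (b), and the last claim follows from (a) and (b).
\end{IEEEproof}

\section{Network Examples}\label{sec5}
We evaluate the bounds analytically on four networks.

\textit{Complete graph.} For $w_{ij}=1/n$ we have $\delta=1$. By Lemma~\ref{profile}(a) and \eqref{main}, $\Err_W(T)=\Theta(1/\sqrt T)$ uniformly in $n$. Even exact averaging gives no linear speedup.

\textit{Path.} Give each edge the weight $1/3$, so that $\delta=\frac23(1-\cos(\pi/n))$. Let $h=\min\{2/n,1/\sqrt T\}$. The vector $y_i=h(i-\frac{n+1}2)$ is feasible in \eqref{psi}, and $\dev(\by)=h\lfloor n^2/4\rfloor/n$. Together with Lemma~\ref{profile}(a), this gives $\Err_W(T)=\Theta(\min\{1,n/\sqrt T\})$. For $T\ge n^2$, this exceeds $1/\sqrt{nT}$ by a factor of order $n^{3/2}$.

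\textit{Lazy ring.} For $w_{ii}=1/2$ and $w_{i,i\pm1}=1/4$, the matrix $W$ is vertex-transitive and positive semidefinite, with $\delta=\sin^2(\pi/n)$. By Theorem~\ref{sharp},
\[
\Err_W(T)=(1+o(1))\,\frac n{\pi\sqrt{2eT}}\qquad\text{as }n\to\infty\text{ and }T/n^2\to\infty .
\]
The best stepsizes thus need order $n^2/\epsilon^2$ iterations to reach the error $\epsilon GD$. The primal-dual method of \cite{Scaman} needs $\mathcal O(n/\epsilon+1/\epsilon^2)$ steps, and no nonnegative stepsize rule can close this gap.

\textit{Clique with a pendant agent.} Join agents $1,\dots,n-1$ in a clique, attach agent $n$ to agent $1$, and use Metropolis weights. Every edge has weight at least $1/n$, and $w_{1n}=1/n$. The Rayleigh quotient of the indicator of agent $n$ shows that $\delta\le1/(n-1)$. On the other hand, the triangle and Cauchy--Schwarz inequalities give, for $\by\in\R^n$,
\[
\frac{n^2}2\dev(\by)\le\sum_{i<j}|y_i-y_j|\le2\sum_{i<j<n}|y_i-y_j|+n|y_n-y_1|\le\sqrt3\,n^2\sqrt{Q(\by)} .
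\]
Hence $\Psi\le\sqrt{12/T}$ and $\Err_W(T)=\Theta(1/\sqrt T)$. The spectral estimate $1/\sqrt{\delta T}$ is too large here by a factor of order at least $\sqrt n$. The profile in \eqref{main} therefore cannot be replaced by that estimate.

\section{Conclusion}\label{sec6}
For projected DGD with Lipschitz convex costs on compact sets and fixed symmetric weights, the best worst-case error attainable by nonnegative stepsizes has order $GD\,\Psi_W(T)$. The Polyak stepsize with exact levels attains it. On vertex-transitive positive semidefinite networks with $\delta\to0$ and $\delta T\to\infty$, a damped version also attains the leading constant. No refinement of level-value adjustment can therefore give a worst-case linear speedup within this iteration. Our hard instances depend on $W$ and $T$ and rely on the projection. We leave open the corresponding questions for unconstrained problems, negative stepsizes and directed networks.

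\appendices

\section{Proof of Lemma~\ref{profile}}\label{app1}
\begin{IEEEproof}
(a) The upper bounds follow from
\[
\dev(\by)^2\le\frac1n\sum_i\|y_i-\bar y\|^2\le\min\{\|\by\|^2,\ Q(\by)/\delta\}.
\]
For the lower bound, let $\kappa=2\lfloor n/2\rfloor/n\ge2/3$ and $t=1/\sqrt{2\kappa T}\le1$. Give each of the values $t$ and $-t$ to $\lfloor n/2\rfloor$ agents, and the value $0$ to the remaining agent if $n$ is odd. Then $Q(\by)\le2\|\by\|^2=1/T$ and $\dev(\by)=\kappa t\ge1/\sqrt{3T}$.

(b) By scaling, assume $D=1$. Any $\bs\in[-1,1]^n$ becomes feasible in \eqref{psi} after division by $\max\{1,\sqrt{TQ(\bs)}\}$. This number is at most $1+TQ(\bs)/4$, so
\begin{equation}\label{scalar}
\dev(\bs)\le\Psi\bigl(1+TQ(\bs)/4\bigr).
\end{equation}
We reduce to this case with a random Fourier feature \cite{RR}. Let $g$ be a standard Gaussian vector, let $\vartheta$ be independent and uniform on $[0,2\pi]$, and put $s_i=\sin(2g^\tr y_i+\vartheta)$. Then
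\[
s_i-s_j=2\sin\bigl(g^\tr(y_i-y_j)\bigr)\cos\bigl(g^\tr(y_i+y_j)+\vartheta\bigr).
\]
Let $r=\|y_i-y_j\|\le1$. Integrating first over $\vartheta$ and using $|t|-|t|^3/6\le|\sin t|\le|t|$, we get
\[
\mathbb E(s_i-s_j)^2\le2r^2,\qquad
\mathbb E|s_i-s_j|\ge\frac4\pi\sqrt{\frac2\pi}\Bigl(r-\frac{r^3}3\Bigr)\ge\frac23r .
\]
Every stack satisfies $\dev(\bx)\le n^{-2}\sum_{i,j}\|x_i-x_j\|\le2\dev(\bx)$. Hence $\dev(\by)\le3\,\mathbb E\dev(\bs)$. Since $\mathbb EQ(\bs)\le2Q(\by)$, taking expectations in \eqref{scalar} proves the claim.
\end{IEEEproof}

\section{Proof of Lemma~\ref{anchor}}\label{app2}
\begin{IEEEproof}
(a) Since $\bar z_k=\bar x_k$, we have $\|\bx_k-\bx^\star\|^2-\|\bz_k-\bx^\star\|^2=\|\bx_k\|^2-\|\bz_k\|^2$. With $\mathbf d=(\bx_{k+1}-\bx_k)/2$, the symmetry of $W$ gives
\[
\Delta_k=\|\bx_{k+1}\|^2-2\langle\bx_{k+1},W\bx_k\rangle+\|\bx_k\|^2=2Q(\bv_k)+2\langle\mathbf d,(I+W)\mathbf d\rangle\ge2Q(\bv_k).
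\]

(b) The optimality condition of the projection gives
\[
(x_{i,k+1}-z_{i,k})^\tr(x_{i,k+1}-p_i)\le-\alpha_{i,k}\,g_{i,k}^\tr(x_{i,k+1}-p_i)=-\alpha_{i,k}\bigl(f_i(x_{i,k+1})-f_i(p_i)\bigr)\le0 .
\]
Consequently,
\begin{equation}\label{firm}
\|\bx_{k+1}-\bp\|^2\le\|\bz_k-\bp\|^2-\|\bx_{k+1}-\bz_k\|^2 .
\end{equation}
Expanding the squares gives
\begin{equation}\label{mix}
\|\bz_k-\bp\|^2=\|\bx_k-\bp\|^2-\bigl(\|\bx_k\|^2-\|\bz_k\|^2\bigr)+2\langle\bx_k,L\bp\rangle .
\end{equation}
Since $\bq=\bp-L\bp/2$, every stack $\bx$ satisfies $\|\bx-\bq\|^2=\|\bx-\bp\|^2+\langle\bx-\bp,L\bp\rangle+\|L\bp\|^2/4$. Combining this with \eqref{firm}, \eqref{mix} and part (a), we obtain
\begin{align*}
\|\bx_{k+1}-\bq\|^2-\|\bx_k-\bq\|^2
&\le-\Delta_k+2\langle\bx_k,L\bp\rangle+\langle\bx_{k+1}-\bx_k,L\bp\rangle\\
&\le-2Q(\bv_k)+2\langle\bv_k,L\bp\rangle\\
&=\tfrac12Q(\bp)-2Q(\bv_k-\bp/2).
\end{align*}
The claim follows because $Q\ge0$.
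\end{IEEEproof}

\section{Proof of Lemma~\ref{instance}}\label{app3}
\begin{IEEEproof}
Let $\by$ attain the maximum in \eqref{psi}. Replacing $\by$ by $-\by$ if necessary, assume that $y_i>\bar y$ for at most $n/2$ agents. Put $\phi_i=[y_i-\bar y]_+$. Then
\[
0\le\phi_i\le2,\qquad \bar\phi=\Psi/2,\qquad Q(\boldsymbol\phi)\le1/T,
\]
and the set $Z=\{i:\phi_i=0\}$ has at least $n/2$ elements. We split $\boldsymbol\phi$ into dyadic scales, as in Maz'ya's truncation method \cite{Mazya}, and assign a block of coordinates to each scale.

\textit{Blocks.} Let $J$ be the least integer with $2^J\ge8/\Psi$, and let $t_j=2^{1-j}$. Then $J\ge3$ and $t_{J-1}\le\Psi/2$. Partition the coordinates $2,\dots,m$ into blocks $B_0,\dots,B_J$ with $|B_j|=9\cdot4^j$. Thus
\[
m=1+3(4^{J+1}-1)\le12\cdot4^J\le3072/\Psi^2 .
\]
Let $u_j\in\X$ be the uniform distribution on $B_j$. These vectors are orthogonal, and $\|u_j\|=t_j/6\le1/3$.

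\textit{Local minimizers.} Define $\Gamma:[0,2]\to\X$ by $\Gamma(t_j)=u_j$ for $0\le j\le J$, by linear interpolation between these points, and by $\Gamma=u_J$ on $[0,t_J]$. Since
\[
\|u_j-u_{j+1}\|=\frac{\sqrt5}6\,t_{j+1}=\frac{\sqrt5}6\,(t_j-t_{j+1}),
\]
the curve $\Gamma$ is $(\sqrt5/6)$-Lipschitz. The points $p_i=\Gamma(\phi_i)$ therefore satisfy (iii).

\textit{Costs.} Let $A=\{i:\phi_i\ge t_{J-1}\}$, so that $|A|\le n/2\le|Z|$. For $i\in A$, let $j(i)$ be the least $j\ge0$ with $t_j\le\phi_i$, and put $\tau_i=t_{j(i)}$. Then $j(i)\le J-1$ and $\tau_i\ge\phi_i/2$. Let $\chi_i$ be the indicator vector of $B_0\cup\dots\cup B_{j(i)}$. Define
\[
f_i(x)=\begin{cases}
\dfrac{\tau_i}7\bigl(1-e_1^\tr x-\chi_i^\tr x\bigr),&i\in A,\\[2ex]
\dfrac1{|Z|}\displaystyle\sum_{l\in A}\frac{\tau_l}7\,\chi_l^\tr x,&i\in Z,\\[2ex]
0,&\text{otherwise}.
\end{cases}
\]
For $i\in A$ we have $\|\chi_i\|^2\le\|e_1+\chi_i\|^2\le12\cdot4^{j(i)}=48/\tau_i^2$. Since $|A|\le|Z|$, all gradients have norm at most $\sqrt{48}/7<1$.

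Each $f_i$ is nonnegative on $\X$ and vanishes at $e_1$. For $i\in A$, the point $p_i$ is supported on $B_0\cup\dots\cup B_{j(i)}$, so $\chi_i^\tr p_i=1$. For $i\in Z$, we have $p_i=u_J$ and $\chi_l^\tr u_J=0$ for all $l\in A$. This proves (i).

The terms containing $\chi_l$ cancel in $\sum_if_i$. Hence $f(x)=c(1-e_1^\tr x)$ with $c=\frac1{7n}\sum_{i\in A}\tau_i$. At most $n/2$ agents have $0<\phi_i<t_{J-1}$, so
\[
c\ge\frac1{14n}\sum_{i\in A}\phi_i\ge\frac1{14}\Bigl(\frac\Psi2-\frac{t_{J-1}}2\Bigr)\ge\frac\Psi{56}.
\]
This proves (ii).
\end{IEEEproof}

\section{Proof of Lemma~\ref{gap}}\label{app4}
\begin{IEEEproof}
Let $\by=(\bz_k+\bz_{k+1})/2=W\bv_k\in\X^n$. Since $WLW\preceq L$, Lemma~\ref{anchor}(a) gives $Q(\by)\le Q(\bv_k)\le\Delta_k/2$. Also $\|\bar y-\bar x_k\|=\|\bar x_{k+1}-\bar z_k\|/2\le s_k/2$. Each $f_i$ is convex and $G$-Lipschitz on $\X$, so
\[
f(\bar x_k)\le\frac1n\sum_if_i(y_i)+G\dev(\by)+\frac{Gs_k}2\le f^\star+\frac{\varepsilon_k+\varepsilon_{k+1}}2+G\dev(\by)+\frac{Gs_k}2 .
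\]
Now apply Lemma~\ref{profile}(b) to $\by$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{moving}}\label{app5}
\begin{IEEEproof}
By scaling, assume $G=D=1$. For $\by\in\X^n$, let $\br(\by)$ be the stack with entries $[f_i((W\by)_i)-f_i^\star]_+$, and define
\[
F(\by)=\bigl(\langle\by,WL\by\rangle+\gamma\|\br(\by)\|^2\bigr)^{1/2}.
\]
Since $WL\succeq0$, the function $F$ is a Euclidean norm of nonnegative convex functions, so it is convex. Also $F(\bx^\star)=0$. Write $F_k=F(\bx_{k-1})$ for $k\ge1$. We have $\delta\dev(\bz_{k-1})^2\le Q(\bz_{k-1})\le\langle\bx_{k-1},WL\bx_{k-1}\rangle$, and therefore
\begin{equation}\label{gapF}
f(\bar x_{k-1})-f^\star\le\dev(\bz_{k-1})+\|\br(\bx_{k-1})\|\le(\delta^{-1/2}+\gamma^{-1/2})F_k .
\end{equation}

\textit{One iteration.} Fix $\by\in\X^n$, and abbreviate $\bx=\bx_{k-1}$ and $\bz=\bz_{k-1}$. The stepsizes at this iteration are the entries of $\gamma\br(\bx)$. Nonexpansiveness and convexity give
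\[
\|\bx_k-W\by\|^2\le\|\bz-W\by\|^2-2\gamma\langle\br(\bx),\br(\bx)-\br(\by)\rangle+\gamma^2\|\br(\bx)\|^2 .
\]
Since $\bx-\bz=L\bx$, we also have
\[
\|\bz-W\by\|^2=\|\bx-W\by\|^2-\|\bx-\bz\|^2-2\langle\bx,WL(\bx-\by)\rangle .
\]
By the Cauchy--Schwarz inequality, $\langle\bx,WL\by\rangle+\gamma\langle\br(\bx),\br(\by)\rangle\le F_kF(\by)$. Hence
\begin{equation}\label{evi}
\|\bx_k-W\by\|^2\le\|\bx_{k-1}-W\by\|^2-\|\bx_{k-1}-\bz_{k-1}\|^2-2F_k\bigl(F_k-F(\by)\bigr)+\gamma F_k^2 .
\end{equation}
Taking $\by=\bx^\star$ and summing gives $\sum_{k\ge1}F_k^2\le1/(2-\gamma)\le1$.

\textit{The moving point.} For $1\le k\le T$, write $j=N-k\ge1$ and put $\eta_k=(N+j)/(2Nj+k)$. Then
\begin{equation}\label{eta}
1-\eta_k=\frac{2(N-1)j}{2Nj+k}\in(0,1),\qquad \frac{1-\eta_k}{1+\eta_k}=\frac{(N-1)j}{N(j+1)} .
\end{equation}
Starting from $\by_0=\bx^\star$ and $\Phi_0=0$, define
\[
\by_k=(1-\eta_k)\by_{k-1}+\eta_k\bx_{k-1},\qquad \Phi_k=(1-\eta_k)\Phi_{k-1}+\eta_kF_k .
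\]
By convexity, $F(\by_k)\le\Phi_k$. Let $R_k=\|\bx_k-W\by_k\|^2$, so that $R_0\le1$. We have
\[
\bx_{k-1}-W\by_k=(1-\eta_k)(\bx_{k-1}-W\by_{k-1})+\eta_k(\bx_{k-1}-\bz_{k-1}).
\]
Apply to this the inequality $\|\mathbf a+\eta\mathbf b\|^2\le\|\mathbf a\|^2/(1-\eta^2)+\|\mathbf b\|^2$. Then \eqref{evi} with $\by=\by_k$, together with \eqref{eta}, yields
\begin{equation}\label{Rk}
\frac{R_k}j\le\Bigl(1-\frac1N\Bigr)\frac{R_{k-1}}{j+1}-\frac2jF_k(F_k-\Phi_k)+\frac\gamma jF_k^2 .
\end{equation}

\textit{A Lyapunov function.} Put $\sigma_0=0$, $\sigma_k=\Phi_k/k$ for $k\ge1$, and
\[
H_k=\frac{R_k}{N-k}+2Nk\sigma_k^2 .
\]
From $(k-1)(\sigma_k-\sigma_{k-1})^2\ge0$ and from \eqref{eta}, respectively,
\[
(k-1)\sigma_{k-1}^2\ge2\sigma_k\Phi_{k-1}-(k-1)\sigma_k^2,\qquad
2(N-1)j\,\Phi_{k-1}=(2Nj+k)k\sigma_k-(N+j)F_k .
\]
Combining these two relations with \eqref{Rk}, and using $j+k=N$, we get
\begin{align*}
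H_k-\Bigl(1-\frac1N\Bigr)H_{k-1}-\frac\gamma jF_k^2
&\le2Nk\sigma_k^2+2(N-1)(k-1)\sigma_k^2\\
&\quad-\frac{2\sigma_k}j\bigl[(2Nj+k)k\sigma_k-(N+j)F_k\bigr]-\frac2jF_k(F_k-k\sigma_k)\\
&=-\frac2j\bigl[(N^2-j)\sigma_k^2-2N\sigma_kF_k+F_k^2\bigr]\\
&\le\frac{2F_k^2}{N^2-j}.
\end{align*}
The last step maximizes the quadratic over $\sigma_k$. Now $N^2-j\ge NT$, $j\ge N-T$, $H_0\le1/N$ and $\sum_kF_k^2\le1$. Unrolling the recursion gives
\[
\frac{2N}T\Phi_T^2\le H_T\le\frac{e^{-T/N}}N+\frac2{NT}+\frac\gamma{N-T}.
\]
Multiplying by $T^2/N$ and using $T<N$, we obtain
\begin{equation}\label{Phi}
2T\Phi_T^2\le e^{-T/N}+\frac2T+\frac{\gamma T}{N-T}.
\end{equation}

Finally, $\Phi_T$ is a nonnegative combination of $F_1,\dots,F_T$ with total weight $1-\prod_{k=1}^T(1-\eta_k)$. By \eqref{eta},
\[
\prod_{k=1}^T(1-\eta_k)^2\le\prod_{k=1}^T\frac{1-\eta_k}{1+\eta_k}\le\prod_{k=1}^T\frac{N-k}{N-k+1}=1-\frac TN .
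\]
Thus $\min_{1\le k\le T}F_k\le\Phi_T/(1-\sqrt{1-T/N})$. Together with \eqref{gapF} and \eqref{Phi}, this proves the lemma.
\end{IEEEproof}

\end{document}
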